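\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}[1]{\frac{\delta #1}{\delta\mu}}
\allowdisplaybreaks

\title{A Finite-Difference Proof of Short-Time Well-Posedness\\
for the Master Equation with Jump Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
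We give a short proof of a theorem of Liu and Zhang: on a small time interval, the decoupling field of a coupled McKean--Vlasov forward-backward stochastic differential equation (MV-FBSDE) with jumps is the unique classical solution of the associated master equation. As in their work, the jump intensity is finite, the diffusion may degenerate, and the coefficients have bounded Lipschitz derivatives of first and second order. The proof never differentiates the MV-FBSDE. We apply one stability estimate to finite differences of its solutions, and we compare probability measures in a dual norm, so that the regularity of the measure derivative in its extra variable is inherited from the spatial estimates. We make explicit two conditions without which the statement is false: differentiability in time is proved for coefficients continuous in time, and uniqueness is proved in a class with polynomial growth in the state. For coefficients that are only measurable in time, we obtain the time-integrated equation.
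\end{abstract}

\section{Introduction}

The subject of this paper is the following master equation on $[0,T]\times\R^d\times\Ptwo(\R^d)$:
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tU(t,x,\mu)+\Lop^U_{t,\mu}[U(t,\cdot,\mu)](x)
+\int_{\R^d}\Lop^U_{t,\mu}\Big[\lin U(t,x,\mu,\cdot)\Big](v)\,\mu(dv)+f^U(t,x,\mu)=0,\\
&U(T,x,\mu)=g(x,\mu).
\end{aligned}\right.
\end{equation}
Here, with $U$ and the functions carrying the superscript $U$ evaluated at $(t,x,\mu)$,
\begin{gather*}
\Lop^U_{t,\mu}[\phi](x):=\partial_x\phi(x)\,b^U+\frac12\partial_x^2\phi(x):\sigma^U(\sigma^U)^\intercal
+\int_E\big(\phi(x+h^U(\theta))-\phi(x)\big)\nu(d\theta),\\
\sigma^U:=\sigma(t,x,\mu,U),\qquad h^U(\theta):=h(t,x,\mu,U,\theta),\qquad
(b^U,f^U):=(b,f)(t,x,\mu,U,\partial_xU\sigma^U).
\end{gather*}
Equations of this type describe the value of a mean-field game whose players follow jump-diffusions.

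Mean-field games go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. Classical solutions of master equations were constructed by PDE methods in Cardaliaguet et al.\ \cite{CDLL}; see also \cite{CCP} for short horizons and \cite{JR} for L\'evy operators with constant coefficients. The probabilistic construction, as the decoupling field of an MV-FBSDE, is due to Buckdahn et al.\ \cite{BLPR} in the linear case and to Chassagneux et al.\ \cite{CCD} in the coupled case. Jumps were included by Hao and Li \cite{HL} for forward equations and by Li \cite{Li} for decoupled systems.

The coupled problem \eqref{master} was treated by Liu and Zhang. Their main result \cite[Theorem 6]{LZ} states that, for small $T$, the decoupling field $V$ is the unique classical solution. They introduce linearized forward-backward systems for $\partial_x$, $\partial_x^2$, the directional derivative in the initial random variable, $\partial_\mu$ and $\partial_v\partial_\mu$. The last three also have McKean--Vlasov versions. Each system must be solved, estimated and identified with a derivative, and for several steps the reader is referred to \cite{Li}. More recently, Mou, Zhang and Zhou \cite{MZZ} organized the linearization method for Brownian systems, with common noise allowed, around a representation of $\partial_\mu V$ by linear MV-FBSDEs that can be iterated. Feng and Garry \cite{FG} proved well-posedness of monotone MV-FBSDEs with jumps on any horizon. Neither result covers \eqref{master}, and we know of no proof for this equation other than that of \cite{LZ}.

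In this paper we prove the theorem without solving any linearized system. The argument has three ingredients.
\begin{enumerate}
\item Any linear combination of solutions obeys the same stability estimate (Lemma \ref{stability}). Applied to differences of order one, two and three in $x$, it shows that $V$ is $C^2$ in $x$.
\item The same estimate shows that $V$ is almost affine on short segments of measures. Hence the difference quotients defining $\lin V$ converge locally uniformly, which gives existence and joint continuity together.
\item The increment $V(t,x,\mu')-V(t,x,\mu)$ is controlled by testing $\mu'-\mu$ against the functions $v\mapsto\E\phi(X^{t,v,\mu}_s)$, where $X^{t,v,\mu}$ is the state started at $v$; see \eqref{key}. Taking for $\mu'-\mu$ a finite difference of Dirac masses, we read off $\partial_\mu V$ and $\partial_v\partial_\mu V$ from the estimates in the first item.
\end{enumerate}
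Beyond textbook analysis and stochastic calculus, we quote only the relation between the two notions of measure derivative. No result of \cite{LZ} or \cite{Li} is used. We do not recover the intermediate results of \cite{LZ} on the measure derivatives of the solution processes, since the theorem does not require them.

Several ideas are borrowed. The small-time contraction is that of \cite{Ant,Del}, and the passage between a smooth decoupling field and the master equation follows \cite{BLPR,CCD,CDLL}. Estimating second differences of trajectories is the usual route to semiconcavity in optimal control \cite{CS}. Our norm on measures is of Zolotarev type \cite{Zol}. Dual norms of this kind are used for linearized systems in \cite{CDLL,CCP}, and for Lipschitz and semiconcavity bounds in mean-field control in \cite{DDJ}. The third ingredient is a nonlinear counterpart of the device in \cite{CDLL} of starting the linearized system from derivatives of a Dirac mass.

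The statement in \cite{LZ} mentions neither time continuity of the coefficients nor a growth condition on competing solutions. Without the former, $V$ need not be differentiable in $t$. Without the latter, uniqueness fails even for the heat equation (Remark \ref{provisos}). Theorem \ref{main} therefore gives, under the hypotheses of \cite{LZ} and for small $T$, existence and uniqueness for the time-integrated equation in the growth class \eqref{class}. It gives the pointwise equation when the coefficients are also continuous in time.

Section 2 fixes the notation and proves two calculus lemmas. Section 3 contains the stability estimate and solves the MV-FBSDE. Sections 4 and 5 treat the regularity of $V$ in $x$ and in $\mu$. The main theorem is stated and proved in Section 6.

\section{Preliminary}

\subsection{Notations}

Throughout, $T\le1$. Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(d\theta)$, where $\nu(E)<\infty$. The compensated measure is $\tilde N$. The filtration $(\mathscr F_t)$ is the augmented one generated by $W$, $N$ and an independent atomless $\sigma$-field, so that martingale representation holds.

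We write $\Ptwo=\Ptwo(\R^d)$, $\langle\phi,\rho\rangle:=\int\phi\,d\rho$ and $\|\mu\|_q:=\langle|\cdot|^q,\mu\rangle^{1/q}$. The Wasserstein distances are $\Was_1\le\Was_2$, and $\Ptwo$ carries $\Was_2$. We use Kantorovich duality for $\Was_1$ and the joint convexity of $\Was_q^q$ without comment. Given $\mu_0,\mu_1$, we put $\mu_\lambda:=(1-\lambda)\mu_0+\lambda\mu_1$. A \emph{flow} is a continuous map $m:[t,T]\to\Ptwo$. Gradients and the process $Z$ are row vectors.

For a triple $\Theta=(X,Y,Z)$ on $[t,T]$, with $X,Y$ adapted c\`adl\`ag and $Z$ predictable, set
\[
[\Theta]:=\sup_s|X_s|+\sup_s|Y_s|+\Big(\int_t^T|Z_s|^2ds\Big)^{1/2},\qquad
\|\Theta\|_p:=\big\|[\Theta]\big\|_{L^p}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\int_t^T|\Theta_r|\,dr\le\sqrt T\,[\Theta],\qquad \int_t^T|\Theta_r||\Theta'_r|\,dr\le[\Theta][\Theta'].
\end{equation}
Unless stated otherwise, constants $C$ depend only on $d$ and on the constants in the assumptions.

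\subsection{Derivatives w.r.t.\ probability measures}

The Lions derivative $\partial_\mu F$ of $F:\Ptwo\to\R$ is defined by requiring that $\partial_\mu F(\Prob_\xi,\xi)$ be the Fr\'echet gradient of $\xi\mapsto F(\Prob_\xi)$ on $L^2$. A linear derivative of $F$ is a continuous function $\lin F(\mu,v)$, of at most quadratic growth in $v$ uniformly on bounded sets of $\mu$, such that
\begin{equation}\label{linear}
F(\mu_1)-F(\mu_0)=\int_0^1\Big\langle\lin F(\mu_\lambda,\cdot),\mu_1-\mu_0\Big\rangle d\lambda .
\end{equation}
We use the following facts \cite[Vol.~I, Propositions 5.48 and 5.51]{CD}. If $F$ has a Lions derivative that is bounded and Lipschitz in $(\mu,v)$, then it has a linear derivative. Conversely, suppose that $F$ has a linear derivative whose gradient in $v$ is jointly continuous and of at most linear growth in $v$, uniformly on bounded sets of $\mu$. Then $F$ has a Lions derivative. In both cases $\partial_\mu F=\partial_v\lin F$.

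\begin{definition}
A function $\varphi:\R^n\times\Ptwo\to\R$ of $(a,\mu)$ is \emph{$K$-regular} if $\partial_a\varphi$, $\partial_a^2\varphi$, $\partial_\mu\varphi$ and $\partial_v\partial_\mu\varphi$ exist, are bounded by $K$, and are $K$-Lipschitz in each argument. A vector- or matrix-valued function is $K$-regular if its scalar product with every unit vector is.
\end{definition}

Let $\Test$ be the set of $1$-regular functions $\phi:\R^d\to\R$ that do not depend on a measure. For a signed measure $\rho$ with zero mass and finite first moment, define the norm
\[
\|\rho\|_*:=\sup_{\phi\in\Test}|\langle\phi,\rho\rangle| .
\]
Then $\|\mu'-\mu\|_*\le\Was_1(\mu,\mu')$. For measures depending on time, $\|\cdot\|_*$ includes the supremum over time.

\subsection{Finite differences}

For a sequence we write $\Delta a_j:=a_{j+1}-a_j$, and for a function $\Delta_eF(x):=F(x+e)-F(x)$. The first lemma takes the place of the chain rule.

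\begin{lemma}\label{taylor}
Let $\varphi$ be $K$-regular.
\begin{enumerate}
\item[(1)] $|\varphi(a_1,\mu_1)-\varphi(a_0,\mu_0)|\le K(|a_1-a_0|+\|\mu_1-\mu_0\|_*)$.
\item[(2)] For each $(a_0,\mu_0)$ there is a linear map $\ell$, with $|\ell(a,\rho)|\le K(|a|+\|\rho\|_*)$, such that for all $(a_1,\mu_1)$,
\begin{multline*}
|\varphi(a_1,\mu_1)-\varphi(a_0,\mu_0)-\ell(a_1-a_0,\mu_1-\mu_0)|\\
\le K\big(|a_1-a_0|+\Was_1(\mu_0,\mu_1)\big)\big(|a_1-a_0|+\Was_2(\mu_0,\mu_1)\big).
\end{multline*}
\item[(3)] Let $k\in\{2,3\}$, $\varphi_j:=\varphi(a_j,\mu)$ for $0\le j\le k$, and $D_i:=\max_{j\le k-i}|\Delta^ia_j|$. Then
\[
|\Delta^k\varphi_0|\le K\big(|\Delta^ka_0|+Cr_k\big),\qquad r_2:=D_1^2,\qquad r_3:=D_1D_2+D_1^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\varphi$ scalar. Since $\lin\varphi(a,\mu,\cdot)\in K\Test$, (1) follows from \eqref{linear}.

For (2), put $\ell(a,\rho):=\partial_a\varphi(a_0,\mu_0)a+\langle\lin\varphi(a_0,\mu_0,\cdot),\rho\rangle$. The increment $\varphi(a_1,\mu_1)-\varphi(a_0,\mu_1)$ differs from the first term of $\ell$ by at most $K|a_1-a_0|(|a_1-a_0|+\Was_2)$. The function $\lin\varphi(a_0,\mu_\lambda,\cdot)-\lin\varphi(a_0,\mu_0,\cdot)$ is $K\Was_2$-Lipschitz. Hence, by \eqref{linear}, $\varphi(a_0,\mu_1)-\varphi(a_0,\mu_0)$ differs from the second term by at most $K\Was_1\Was_2$.

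For (3), expand at $a_0$. The first-order expansion settles $k=2$. For $k=3$, insert $a_j-a_0=j\Delta a_0+O(D_2)$ in the quadratic term of the second-order expansion:
\[
\varphi_j=\varphi_0+\partial_a\varphi(a_0,\mu)(a_j-a_0)+\frac{j^2}{2}\partial_a^2\varphi(a_0,\mu)(\Delta a_0,\Delta a_0)+O(Kr_3).
\]
The third differences of the sequences $1$ and $j^2$ vanish, and the claim follows.
\end{proof}

The second lemma turns bounds on differences into continuous derivatives.

\begin{lemma}\label{difflemma}
Let $S$ be a metric space, $k\in\{2,3\}$, and let $F,K:S\times\R^d\to\R$ be continuous, with $|\Delta_e^kF(s,\cdot)(x)|\le K(s,x)|e|^k$ for $|e|\le1$. Then the $x$-derivatives of $F$ up to order $k-1$ exist and are jointly continuous. If $K$ is constant, then $\partial_x^{k-1}F$ is $CK$-Lipschitz in $x$.
\end{lemma}

\begin{proof}
Let $F_n,K_n$ be mollifications in $x$; they satisfy the same inequality. Letting $e\to0$ and polarizing gives $|\partial_x^kF_n|\le CK_n$. On a ball, bounds on a function and on its $k$-th derivatives imply bounds on the intermediate derivatives. By the Arzel\`a--Ascoli theorem, as $s$ ranges over a compact set, the functions $F_n(s,\cdot)$ lie in one compact subset of $C^{k-1}_{\rm loc}(\R^d)$. On such a set, pointwise convergence implies convergence in $C^{k-1}_{\rm loc}$. Apply this first to $F_n(s,\cdot)\to F(s,\cdot)$, and then to $F(s_i,\cdot)\to F(s,\cdot)$ for $s_i\to s$.
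\end{proof}

\subsection{Solutions of the master equation}

Let $\mathscr C$ be the class of functions $U:[0,T]\times\R^d\times\Ptwo\to\R$ for which $U$, $\partial_xU$, $\partial_x^2U$, $\lin U$, $\partial_\mu U=\partial_v\lin U$ and $\partial_v\partial_\mu U$ exist, are jointly continuous, and satisfy
\begin{equation}\label{class}
|U|+|\partial_xU|+|\partial_x^2U|+\frac{|\partial_\mu U|}{1+|v|}+|\partial_v\partial_\mu U|\le c\,(1+|x|)^n
\end{equation}
on every bounded set of measures. The constants $c,n$ may depend on $U$ and on that set. For a function $F(x,\mu)$, put
\[
\Aop^U_tF(x,\mu):=\Lop^U_{t,\mu}[F(\cdot,\mu)](x)+\Big\langle\Lop^U_{t,\mu}\Big[\lin F(x,\mu,\cdot)\Big],\mu\Big\rangle .
\]
A \emph{classical solution} is a function $U\in\mathscr C$ that has a jointly continuous derivative $\partial_tU$ and satisfies \eqref{master}. It belongs to the space denoted $\mathscr C^{1,2,(1,1)}$ in \cite{LZ}, and it satisfies the integrated equation
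\begin{equation}\label{integrated}
U(t,x,\mu)=g(x,\mu)+\int_t^T\big(\Aop^U_rU(r)+f^U(r)\big)(x,\mu)\,dr .
\end{equation}

\section{The well-posedness of MV-FBSDEs}

For a flow $m$ and $\xi\in L^2(\mathscr F_t;\R^d)$, consider on $[t,T]$ the system
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
X_s={}&\xi+\int_t^sb(r,X_r,m_r,Y_r,Z_r)dr+\int_t^s\sigma(r,X_r,m_r,Y_r)dW_r\\
&+\int_t^s\!\!\int_Eh(r,X_{r-},m_r,Y_{r-},\theta)N(dr,d\theta),\\
Y_s={}&g(X_T,m_T)+\int_s^Tf(r,X_r,m_r,Y_r,Z_r)dr-\int_s^TZ_rdW_r-\int_s^T\!\!\int_EH_r(\theta)\tilde N(dr,d\theta).
\end{aligned}\right.
\end{equation}
A solution consists of an $\R^d\times\R\times\R^d$-valued triple $\Theta=(X,Y,Z)$ with $\|\Theta\|_2<\infty$ and a predictable $H\in L^2(d\Prob\,dr\,d\nu)$. Since $\Theta$ determines $H$, we usually omit $H$. The MV-FBSDE is \eqref{fbsde} together with the condition $m_s=\Prob_{X_s}$ for all $s$.

\subsection{Assumptions}

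The coefficients are deterministic and measurable. From now on they satisfy the following conditions, for some $L,M,\gamma>0$.

\begin{assumption}\label{A1}
As functions of $((x,y,z),\mu)$, the coefficients $b,\sigma,f,g$ are $L$-regular for each $t$, and $h$ is $L(\theta)$-regular for each $(t,\theta)$, where $\int_E(e^{\gamma L(\theta)}-1)\nu(d\theta)\le L$.
\end{assumption}

\begin{assumption}\label{A2}
At $(x,\mu)=(0,\delta_0)$, the quantities $|b|$, $|\sigma|$, $|f|$, $|g|$ and $\int_E(e^{\gamma|h|}-1)d\nu$ are bounded by $M$, uniformly in $(t,y,z)$.
\end{assumption}

These conditions follow from Assumptions 1--3 and 5 of \cite{LZ}, which are the hypotheses of the main theorem there, after changing $L$, $L(\theta)$ and $\gamma$ by dimensional factors. For each $k\ge1$ they give a bound on $\|L(\cdot)\|_{L^k(\nu)}$ depending only on $k,L,\gamma$, as well as
\begin{equation}\label{growth}
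|b|+|\sigma|+|f|+|g|+\|h\|_{L^k(\nu)}\le C_k(1+|x|+\|\mu\|_2).
\end{equation}

\subsection{The stability estimate}

We say that $\Theta$ has \emph{data} $(\xi,\hat b,\hat\sigma,\hat h,\hat f,\hat g)$ if it satisfies \eqref{fbsde} with the coefficients replaced by the processes $\hat b_r,\hat\sigma_r,\hat h_r(\theta),\hat f_r$ and the random variable $\hat g$. For $p\ge2$ we then have
\begin{align}
\Big\|\sup_{r\le s}|X_r-\xi|\Big\|_{L^p}&\le\Big\|\int_t^s|\hat b_r|dr\Big\|_{L^p}
+C_p\Big(\E\int_t^s\Big(|\hat\sigma_r|+\sum_{k\in\{1,2,p\}}\|\hat h_r\|_{L^k(\nu)}\Big)^pdr\Big)^{1/p},\label{F}\\
\|(0,Y,Z)\|_p&\le C_p\Big\||\hat g|+\int_t^T|\hat f_r|dr\Big\|_{L^p},\label{B}
\end{align}
where $C_p$ depends only on $p$ and $d$. Indeed, \eqref{F} follows from $N=\tilde N+\nu\,dr$, the Burkholder--Davis--Gundy (BDG) inequality, and Kunita's inequality \cite[Theorem 4.4.23]{App}:
\[
\E\sup_{r\le s}\Big|\int_t^r\!\!\int_E\hat h\,d\tilde N\Big|^p\le C_p\,\E\Big[\Big(\int_t^s\|\hat h_r\|_{L^2(\nu)}^2dr\Big)^{p/2}+\int_t^s\|\hat h_r\|_{L^p(\nu)}^pdr\Big].
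\]
For \eqref{B}, apply Doob's inequality to $|Y_s|\le\E[|\hat g|+\int_t^T|\hat f_r|dr\mid\mathscr F_s]$. Then apply the BDG inequality to the martingale $Y_s-Y_t+\int_t^s\hat f_rdr$, whose quadratic variation dominates $\int|Z_r|^2dr$.

If $X$ satisfies the forward equation in \eqref{fbsde}, with any $Y$ and $Z$, then \eqref{growth}, \eqref{F}, localization and Gronwall's lemma give, for $p\ge2$,
\begin{equation}\label{moments}
\begin{aligned}
\E\sup_{r\le s}|X_r|^p&\le C_p\Big(1+\E|\xi|^p+\int_t^s\|m_r\|_2^pdr\Big),\\
\E|X_{s'}-X_s|^p&\le C_p\Big(1+\E|\xi|^p+\sup_r\|m_r\|_2^p\Big)|s'-s|.
\end{aligned}
\end{equation}

\begin{lemma}\label{stability}
There are $T_0,C>0$, depending only on $L,\gamma,d$, with the following property. Let $T\le T_0$ and $p\in\{2,4,8\}$, and let $\Theta$ have data $(\xi,\hat b,\hat\sigma,\hat h,\hat f,\hat g)$, with $\|\Theta\|_p<\infty$. Suppose that, for a number $\alpha\ge0$ and a random variable $R\ge0$,
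\begin{gather*}
\int_t^T|\hat b_r|dr,\ \int_t^T|\hat f_r|dr\le L\big(\sqrt T([\Theta]+\alpha)+R\big),\qquad|\hat g|\le L(|X_T|+\alpha+R),\\
|\hat\sigma_r|\le L([\Theta]+\alpha+R),\qquad|\hat h_r(\theta)|\le L(\theta)([\Theta]+\alpha+R).
\end{gather*}
Then
\[
\|\Theta\|_p\le C\big(\|\xi\|_{L^p}+\|R\|_{L^p}+\alpha\big),\qquad
\big\|\sup_s|X_s|\big\|_{L^p}\le C\big(\|\xi\|_{L^p}+\|R\|_{L^p}\big)+\frac\alpha2 .
\]
\end{lemma}

\begin{proof}
Put $\beta:=\|\xi\|_{L^p}+\|R\|_{L^p}$ and $\chi:=\|\sup_s|X_s|\|_{L^p}$. By \eqref{F} and \eqref{B},
\[
\chi\le C\beta+CT^{1/8}(\|\Theta\|_p+\alpha),\qquad
\|\Theta\|_p\le C(\chi+\beta+\alpha)+C\sqrt T\|\Theta\|_p .
\]
For small $T$, inserting the first inequality in the second gives the bound on $\|\Theta\|_p$. Returning to the first gives $\chi\le C\beta+CT^{1/8}\alpha$, and we require $CT_0^{1/8}\le\frac12$.
\end{proof}

We shall apply the lemma only to linear combinations $\sum_jc_j\Theta^j$ of solutions of \eqref{fbsde} with flows $m^j$. The data are then the same combinations of the coefficients, and Lemma \ref{taylor} bounds them by linear terms plus a remainder. By \eqref{CS}, the hypotheses hold with $\alpha=\|\sum_jc_jm^j\|_*$ and any $R$ that dominates two quantities:
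\begin{itemize}
\item the time integral of the remainder at $a_j=\Theta^j_r$ (for $b$ and $f$);
\item the supremum in time of the remainder at $a_j=(X^j_r,Y^j_r)$ (for $\sigma$, $h$ and $g$).
\end{itemize}

\subsection{The decoupling field on small time duration}

\begin{proposition}\label{wellposed}
After decreasing $T_0=T_0(L,\gamma,d)$, the following holds for $T\le T_0$. System \eqref{fbsde} has a unique solution $\Theta^{t,\xi;m}$. The MV-FBSDE has a unique solution, whose flow $m^{t,\mu}$ depends on $\xi$ only through $\mu=\Prob_\xi$. Define
\[
\Theta^{t,x,\mu}:=\Theta^{t,x;m^{t,\mu}},\qquad V(t,x,\mu):=Y_t^{t,x,\mu},\qquad P_s^{t,\mu}\phi(v):=\E\phi(X_s^{t,v,\mu}).
\]
Then $\|\Theta^{t,x,\mu}\|_8<\infty$, the function $V$ is deterministic, and for Lipschitz $\phi$,
\begin{equation}\label{flow}
\langle\phi,m_s^{t,\mu}\rangle=\langle P_s^{t,\mu}\phi,\mu\rangle,\qquad
Y_s^{t,x,\mu}=V(s,X_s^{t,x,\mu},m_s^{t,\mu}).
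\end{equation}
\end{proposition}

\begin{proof}
Let $\xi\in L^p$ with $p\in\{2,4,8\}$. Given $\Theta$, let $X'$ be the right-hand side of the forward equation. Obtain $(Y',Z',H')$ by martingale representation from the terminal value $g(X'_T,m_T)$ and the driver $f(r,X_r,m_r,Y_r,Z_r)$. By \eqref{growth}--\eqref{B}, the map $\Theta\mapsto\Theta'$ preserves finiteness of $\|\cdot\|_p$ and has Lipschitz constant $C(L,\gamma,d)T^{1/8}$. For small $T$ its fixed point is the unique solution. Lemma \ref{taylor}(1) and Lemma \ref{stability}, with $R=0$, yield
\begin{align}
\|\Theta^{t,\xi';m'}-\Theta^{t,\xi;m}\|_p&\le C\big(\|\xi'-\xi\|_{L^p}+\|m'-m\|_*\big),\label{lip}\\
\|X_s^{t,\xi;m'}-X_s^{t,\xi;m}\|_{L^2}&\le\tfrac12\|m'-m\|_* .\label{half}
\end{align}

For $\xi=x$, the construction can be carried out in the filtration of the increments of $W$ and $N$ after $t$. Thus $\Theta^{t,x;m}$ is independent of $\mathscr F_t$, and $Y_t^{t,x;m}$ is deterministic. If $\xi=\sum_ix_i\mathbf 1_{A_i}$ is simple, then $\Theta^{t,\xi;m}=\sum_i\mathbf 1_{A_i}\Theta^{t,x_i;m}$ by uniqueness. By \eqref{lip} and density, for every $\xi\in L^2(\mathscr F_t)$,
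\begin{equation}\label{subst}
Y_t^{t,\xi;m}=Y_t^{t,x;m}\big|_{x=\xi},\qquad
\E\phi(X_s^{t,\xi;m})=\int\E\phi(X_s^{t,v;m})\,\Prob_\xi(dv).
\end{equation}

The map $m\mapsto(\Prob_{X_s^{t,\xi;m}})_s$ therefore depends on $\xi$ only through its law. It sends flows to flows by \eqref{moments}, and it is a contraction for $\sup_s\Was_2$ by \eqref{half}. Its fixed point is $m^{t,\mu}$. By uniqueness, the restriction of $m^{t,\mu}$ to $[s,T]$ is the flow started from $(s,m_s^{t,\mu})$. Hence \eqref{flow} follows from \eqref{subst}.
\end{proof}

From now on $T\le T_0$. By \eqref{moments} and Gronwall's lemma, $\sup_s\|m_s^{t,\mu}\|_2\le C(1+\|\mu\|_2)$. The first inequality below is the one that will transfer regularity from the state to the measure.

\begin{proposition}\label{continuity}
The function $V$ is jointly continuous, and
\begin{gather}
|V(t,x,\mu')-V(t,x,\mu)|\le C\sup_{s\in[t,T],\ \phi\in\Test}\big|\langle P_s^{t,\mu}\phi,\mu'-\mu\rangle\big|,\label{key}\\
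\|\Theta^{t,x',\mu'}-\Theta^{t,x,\mu}\|_8\le C\big(|x'-x|+\Was_1(\mu,\mu')\big),\label{lip2}\\
\Was_q(m_s^{t,\mu},m_s^{t,\mu'})\le C\,\Was_q(\mu,\mu'),\qquad q=1,2.\label{lip3}
\end{gather}
\end{proposition}

\begin{proof}
Write $m,m'$ for the two flows, and let $\phi$ be $1$-Lipschitz. By \eqref{flow},
\begin{equation}\label{split}
\langle\phi,m'_s-m_s\rangle=\langle P_s^{t,\mu}\phi,\mu'-\mu\rangle+\langle P_s^{t,\mu'}\phi-P_s^{t,\mu}\phi,\mu'\rangle .
\end{equation}
By \eqref{half}, the last term is at most $\frac12\|m'-m\|_*$ in absolute value. Taking the supremum over $s$ and $\phi\in\Test$ gives
\[
\|m'-m\|_*\le2\sup_{s,\ \phi\in\Test}|\langle P_s^{t,\mu}\phi,\mu'-\mu\rangle|\le C\,\Was_1(\mu,\mu').
\]
The second inequality holds because $P_s^{t,\mu}\phi$ is $C$-Lipschitz, by \eqref{lip}. Now \eqref{lip} gives \eqref{key} and \eqref{lip2}. It also gives \eqref{lip3} for $q=2$, when $(\xi,\xi')$ is an optimal coupling. The case $q=1$ follows from \eqref{split}.

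Finally, $V(t,x,\mu)=\E[V(s,X_s^{t,x,\mu},m_s)+\int_t^sf\,dr]$ for $s\ge t$. With \eqref{growth}, \eqref{moments} and \eqref{lip2}, this gives
$|V(t,x,\mu)-V(s,x,\mu)|\le C(1+|x|+\|\mu\|_2)\sqrt{s-t}$.
\end{proof}

\section{The derivatives of the decoupling field w.r.t.\ $x$}

In this section $\Delta_e$ acts on $x$. Put $\omega_1=\omega_2:=1$ and $\omega_3(x,\mu):=1+|x|+\|\mu\|_2$.

\begin{theorem}\label{space}
For $k=1,2,3$, $|e|\le1$, $s\in[t,T]$ and $\phi\in\Test$,
\begin{equation}\label{diffs}
|\Delta_e^kV(t,x,\mu)|+|\Delta_e^kP_s^{t,\mu}\phi(x)|\le C\omega_k(x,\mu)|e|^k .
\end{equation}
The derivatives $\partial_xV$ and $\partial_x^2V$ exist and are bounded and jointly continuous. Moreover,
\begin{equation}\label{Z}
Z_s^{t,x,\mu}=(\partial_xV\sigma^V)(s,X_s^{t,x,\mu},m_s^{t,\mu}),\qquad ds\,d\Prob\text{-a.e.}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Theta^j:=\Theta^{t,x+je,\mu}$ for $0\le j\le3$, and $A_k:=\sum_{j\le3-k}[\Delta^k\Theta^j]$. These solutions share the flow $m=m^{t,\mu}$. Their second and third differences therefore have $\xi=0$ and $\alpha=0$ in Lemma \ref{stability}.

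\emph{Step 1: first and second differences.} By \eqref{lip2}, $\|A_1\|_{L^8}\le C|e|$, which gives \eqref{diffs} for $k=1$. By Lemma \ref{taylor}(3) and \eqref{CS}, Lemma \ref{stability} applies to $\Delta^2\Theta^j$ with $R=CA_1^2$. Hence $\|A_2\|_{L^4}\le C|e|^2$. This gives \eqref{diffs} for $k=2$, where for the second term we apply Lemma \ref{taylor}(3) to $\phi$. By Lemma \ref{difflemma}, $\partial_xV$ exists and is jointly continuous, bounded, and $C$-Lipschitz in $x$.

\emph{Step 2: identification of $Z$.} Write $\Theta=\Theta^0$ and $\sigma_r:=\sigma^V(r,X_r,m_r)$. Let $s'=s+\eps$, $w:=W_{s'}-W_s$ and $\E_s:=\E[\,\cdot\mid\mathscr F_s]$. Integrals against $\tilde N$ are orthogonal to $W$. So \eqref{fbsde} and \eqref{growth} give, with errors measured in $L^1$ and depending on $(x,\mu)$,
\[
\E_s[Y_{s'}w^\intercal]=\E_s\int_s^{s'}Z_rdr+O(\eps^{3/2}),\qquad
\E_s[(X_{s'}-X_s)w^\intercal]=\E_s\int_s^{s'}\sigma_rdr+O(\eps^{3/2}).
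\]
By \eqref{flow} and Step 1,
\[
Y_{s'}=V(s',X_s,m_{s'})+\partial_xV(s',X_s,m_{s'})(X_{s'}-X_s)+O(|X_{s'}-X_s|^2).
\]
By \eqref{moments}, $\E[|X_{s'}-X_s|^2|w|]\le\|X_{s'}-X_s\|_{L^3}^2\|w\|_{L^3}=O(\eps^{2/3+1/2})$. Multiplying the expansion by $w^\intercal/\eps$ and conditioning, we get
\[
\E_s\,\frac1\eps\int_s^{s'}Z_rdr=\partial_xV(s',X_s,m_{s'})\,\E_s\,\frac1\eps\int_s^{s'}\sigma_rdr+O(\eps^{1/6}).
\]
Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions now yields \eqref{Z}.

\emph{Step 3: third differences.} Let $\Gamma:=1+\|\mu\|_2+\sum_j\sup_s|X_s^j|$. By \eqref{moments}, $\|\Gamma\|_{L^8}\le C\omega_3$. By \eqref{Z}, \eqref{growth} and Step 1, $|\Delta\Theta^j_r|\le C\Gamma A_1$ for a.e.\ $r$. Together with \eqref{CS}, this bounds the time integral of the cubic remainder in Lemma \ref{taylor}(3) by $C\Gamma A_1^3$. So Lemma \ref{stability} applies to $\Delta^3\Theta^0$ with $R=C(A_1A_2+\Gamma A_1^3)$, and
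\[
\|A_3\|_{L^2}\le C\|R\|_{L^2}\le C\big(\|A_1\|_{L^4}\|A_2\|_{L^4}+\|\Gamma\|_{L^8}\|A_1\|_{L^8}^3\big)\le C\omega_3|e|^3 .
\]
As in Step 1, this proves \eqref{diffs} for $k=3$. By Lemma \ref{difflemma}, $\partial_x^2V$ exists and is jointly continuous. It is bounded by \eqref{diffs} with $k=2$.
\end{proof}

\section{The derivatives of the decoupling field w.r.t.\ $\mu$}

We first measure how far $V$ is from being affine in $\mu$.

\begin{lemma}\label{affine}
Let $\mu_0,\mu_1\in\Ptwo$, $\lambda\in[0,1]$ and $w_q:=\Was_q(\mu_0,\mu_1)$. Let $\tau$ be the total variation norm of $\mu_1-\mu_0$. Then
\[
|(1-\lambda)V(t,x,\mu_0)+\lambda V(t,x,\mu_1)-V(t,x,\mu_\lambda)|\le C\lambda w_1(w_2+\tau).
\]
\end{lemma}

\begin{proof}
For $i\in\{0,\lambda,1\}$ write $\Theta^i:=\Theta^{t,x,\mu_i}$, $m^i:=m^{t,\mu_i}$ and $P^i_s:=P_s^{t,\mu_i}$. For any family indexed in this way, put
\[
\Lambda a:=(1-\lambda)a_0+\lambda a_1-a_\lambda=\lambda(a_1-a_0)-(a_\lambda-a_0).
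\]
Apply Lemma \ref{taylor}(2) to the two increments on the right. They have the same base point, so the linear terms combine into $\ell(\Lambda a,\Lambda m_r)$. By \eqref{lip3} and \eqref{CS}, Lemma \ref{stability} applies to $\Lambda\Theta$ with $\xi=0$, $\alpha:=\|\Lambda m\|_*<\infty$ and
\[
R:=C(\lambda R_1+R_\lambda),\qquad R_i:=\big([\Theta^i-\Theta^0]+iw_1\big)\big([\Theta^i-\Theta^0]+w_2\big).
\]
Here we used $\Was_1(\mu_0,\mu_i)\le iw_1$ and $\Was_2(\mu_0,\mu_i)\le w_2$. By \eqref{lip2}, $\|R\|_{L^2}\le C\lambda w_1w_2$. Thus, for all $x$, $s$ and $\phi\in\Test$,
\begin{equation}\label{Lambda}
|\Lambda V(t,x,\cdot)|\le C(\lambda w_1w_2+\alpha),\qquad
|\Lambda P_s\phi(x)|\le\E\big[|\Lambda X_s|+R\big]\le C\lambda w_1w_2+\frac\alpha2,
\end{equation}
where the second estimate uses Lemma \ref{taylor}(2) for $\phi$. To bound $\alpha$, note that \eqref{flow} gives the identity
\[
\langle\phi,\Lambda m_s\rangle=\langle\Lambda P_s\phi,\mu_\lambda\rangle+\lambda(1-\lambda)\langle P_s^1\phi-P_s^0\phi,\mu_1-\mu_0\rangle .
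\]
By \eqref{lip2}, $|P_s^1\phi-P_s^0\phi|\le Cw_1$ everywhere. Hence $\alpha\le\frac\alpha2+C\lambda w_1(w_2+\tau)$, and the first estimate in \eqref{Lambda} finishes the proof.
\end{proof}

\begin{theorem}\label{measure}
The function $V$ has a jointly continuous linear derivative in $\mu$. The derivatives $\partial_\mu V$ and $\partial_v\partial_\mu V$ exist and are bounded and jointly continuous. In particular, $V\in\mathscr C$.
\end{theorem}

\begin{proof}
We suppress $(t,x)$, in which all the estimates are uniform.

\emph{Step 1: the linear derivative.} For $\rho\in\Ptwo$ and $0<\eps\le1$, set
\[
q_\eps(\mu,\rho):=\frac1\eps\big(V((1-\eps)\mu+\eps\rho)-V(\mu)\big).
\]
Apply Lemma \ref{affine} to $\mu_i=(1-\eps)\mu+\eps\rho_i$, $i=0,1$. With $w:=\Was_2(\rho_0,\rho_1)$, we have $w_1\le\eps w$, $w_2\le\sqrt\eps\,w$ and $\tau\le2\eps$. Therefore
\begin{equation}\label{q}
|(1-\lambda)q_\eps(\mu,\rho_0)+\lambda q_\eps(\mu,\rho_1)-q_\eps(\mu,\rho_\lambda)|\le C\lambda\sqrt\eps\,w(1+w).
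\end{equation}
For $\rho_0=\mu$, the left-hand side equals $\lambda|q_\eps(\mu,\rho_1)-q_{\lambda\eps}(\mu,\rho_1)|$. So $q_\eps$ converges as $\eps\to0$, uniformly on bounded sets, and the limit $q$ is continuous in $(t,x,\mu,\rho)$. It is affine in $\rho$ by \eqref{q}, and $\Was_1$-Lipschitz in $\rho$ by \eqref{lip2}. Put $G(\mu,v):=q(\mu,\delta_v)$. Then $q(\mu,\rho)=\langle G(\mu,\cdot),\rho\rangle$ for finitely supported $\rho$, and by density for all $\rho$. In particular $\langle G(\mu,\cdot),\mu\rangle=q(\mu,\mu)=0$.

Now let $\mu_0,\mu_1$ be arbitrary. Since $\mu_{\lambda+\eps}=\mu_\lambda+\frac{\eps}{1-\lambda}(\mu_1-\mu_\lambda)$, the continuous function $\lambda\mapsto V(\mu_\lambda)$ has, at $\lambda<1$, the right derivative
\[
\frac{q(\mu_\lambda,\mu_1)}{1-\lambda}=\frac{\langle G(\mu_\lambda,\cdot),\mu_1-\mu_\lambda\rangle}{1-\lambda}=\langle G(\mu_\lambda,\cdot),\mu_1-\mu_0\rangle .
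\]
This is continuous in $\lambda$, so \eqref{linear} holds with $\lin V=G$.

\emph{Step 2: regularity in $v$.} Fix $k\in\{1,2,3\}$, $v\in\R^d$ and $|e|\le1$. Write
\[
\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{v+je}=2^{k-1}(\rho_+-\rho_-)
\]
with finitely supported probability measures $\rho_\pm$, and let $\mu_\pm^\eps:=(1-\eps)\mu+\eps\rho_\pm$. By \eqref{key} and \eqref{diffs},
\[
\frac{2^{k-1}}\eps\big|V(\mu_+^\eps)-V(\mu_-^\eps)\big|\le C\sup_{s,\ \phi\in\Test}\big|\Delta_e^kP_s^{t,\mu_-^\eps}\phi(v)\big|\le C\omega_k(v,\mu_-^\eps)|e|^k .
\]
Letting $\eps\to0$ gives $|\Delta_e^kG(\mu,\cdot)(v)|\le C\omega_k(v,\mu)|e|^k$. By Lemma \ref{difflemma} with $k=3$, the derivatives $\partial_vG$ and $\partial_v^2G$ exist and are continuous in $(t,x,\mu,v)$. The cases $k=1,2$ show that they are bounded. By Section 2.2 they are $\partial_\mu V$ and $\partial_v\partial_\mu V$.
\end{proof}

\section{The related integral master equation}

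We begin with a continuity property. For $U,F\in\mathscr C$, the quantities $\Aop_r^UF(s)(x,\mu)$ and $f^U(r,x,\mu)$ are bounded on bounded sets and are continuous in $(s,x,\mu)$ for each $r$. They are continuous in $(r,s,x,\mu)$ if $b,\sigma,f,h$ are continuous in time. To see this, note that the integrands in $\theta$ are uniformly integrable, by \eqref{class}, \eqref{growth} and $\nu(E)<\infty$. The integrand in $v$ is then continuous and of at most quadratic growth, so its integral passes to the limit under $\Was_2$-convergence.

For $U\in\mathscr C$ and a flow $m$, consider the SDE
\begin{equation}\label{closed}
dX_s=b^U(s,X_s,m_s)ds+\sigma^U(s,X_s,m_s)dW_s+\int_Eh^U(s,X_{s-},m_s,\theta)N(ds,d\theta).
\end{equation}
The following It\^o formula is essentially known \cite{GPW,TTZ}. We include the usual telescoping proof in order to cover the class $\mathscr C$.

\begin{lemma}\label{ito}
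Let $X$ and $\bar X$ solve \eqref{closed} on $[t,T]$ with square integrable initial values, and suppose that $m_s=\Prob_{\bar X_s}$. Let $F\in\mathscr C$ satisfy $F(s)=F(0)+\int_0^s\dot F(r)dr$, where $\dot F$ is measurable, bounded on bounded sets, and continuous in $(x,\mu)$. Then
\begin{align*}
dF(s,X_s,m_s)={}&\big(\dot F(s)+\Aop_s^UF(s)\big)(X_s,m_s)\,ds+(\partial_xF\sigma^U)(s,X_s,m_s)\,dW_s\\
&+\int_E\Big(F\big(s,X_{s-}+h^U(s,X_{s-},m_s,\theta),m_s\big)-F(s,X_{s-},m_s)\Big)\tilde N(ds,d\theta).
\end{align*}
\end{lemma}

\begin{proof}
Let $s<s'$ be consecutive points of a partition. If $\phi\in C^2$ has a bounded Hessian, It\^o's formula for $\phi(\bar X)$ gives
$\langle\phi,m_{s'}-m_s\rangle=\int_s^{s'}\langle\Lop^U_{r,m_r}[\phi],m_r\rangle dr$. The local martingale has zero mean because it is dominated by a multiple of $1+\sup_r|\bar X_r|^2$. With \eqref{linear} and $m^\lambda:=(1-\lambda)m_s+\lambda m_{s'}$, we obtain
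\begin{align*}
F(s',X_{s'},m_{s'})-F(s,X_s,m_s)={}&\int_s^{s'}\dot F(r,X_{s'},m_{s'})dr+\big(F(s,X_{s'},m_s)-F(s,X_s,m_s)\big)\\
&+\int_s^{s'}\!\!\int_0^1\Big\langle\Lop^U_{r,m_r}\Big[\lin F(s,X_{s'},m^\lambda,\cdot)\Big],m_r\Big\rangle d\lambda\,dr .
\end{align*}
Expand the middle term by It\^o's formula for $F(s,\cdot,m_s)$, sum over the partition, and let the mesh tend to zero. For fixed $r\in[s,s')$ we have $(s,X_{s'},m^\lambda)\to(r,X_r,m_r)$. By \eqref{class}, \eqref{growth} and dominated convergence, the Lebesgue integrals converge pathwise. The stochastic integrands converge pathwise in $L^2(dr)$ and $L^2(dr\,d\nu)$, so the stochastic integrals converge in probability.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $T\le T_0(L,\gamma,d)$.
\begin{enumerate}
\item[(1)] The decoupling field $V(t,x,\mu)=Y_t^{t,x,\mu}$ belongs to $\mathscr C$, and $\partial_xV$, $\partial_x^2V$, $\partial_\mu V$, $\partial_v\partial_\mu V$ are bounded. It is the only function in $\mathscr C$ that satisfies \eqref{integrated}.
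\item[(2)] If $b,\sigma,f,h$ are also continuous in $t$, then $V\in\mathscr C^{1,2,(1,1)}$, and $V$ is the unique classical solution of \eqref{master} in $\mathscr C$.
\end{enumerate}
\end{theorem}

\begin{proof}
The regularity in (1) is contained in Theorems \ref{space} and \ref{measure}.

\emph{Existence.} Fix $(x,\mu)$ and $s<s'$. By \eqref{flow} and \eqref{Z}, $X^{s,x,\mu}$ solves \eqref{closed} with $U=V$ and $m=m^{s,\mu}$. So does $\bar X:=X^{s,\xi;m}$, where $\Prob_\xi=\mu$. Indeed, for this flow the identities $Y=V$ and $Z=\partial_xV\sigma^V$ along the solution extend from deterministic to simple initial values, and then to $L^2$ by \eqref{lip}. Take expectations in the backward equation on $[s,s']$, and apply Lemma \ref{ito} to the time-independent function $V(s')$. Since $\partial_xV$ is bounded, the stochastic integrals have zero mean, and
\[
V(s,x,\mu)-V(s',x,\mu)=\int_s^{s'}\E\Big[\big(\Aop_r^VV(s')+f^V(r)\big)(X_r^{s,x,\mu},m_r^{s,\mu})\Big]dr .
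\]
Sum this identity over a partition of $[t,T]$ and let the mesh tend to zero. For fixed $r\in[s,s')$, \eqref{moments} shows that $(s',X_r^{s,x,\mu},m_r^{s,\mu})\to(r,x,\mu)$ in probability. The random variable under the expectation is at most $C(1+|X_r^{s,x,\mu}|^2+\|\mu\|_2^2)$ in absolute value, so it is bounded in $L^2$ uniformly in $r,s,s'$. The continuity property and dominated convergence give \eqref{integrated}.

If the coefficients are continuous in time, the integrand in \eqref{integrated} is jointly continuous. Then $\partial_tV$ exists and is jointly continuous, and \eqref{master} holds.

\emph{Uniqueness.} Let $U\in\mathscr C$ satisfy \eqref{integrated}. Fix $t$, a finitely supported $\mu$, and an $\mathscr F_t$-measurable $\xi$ with law $\mu$. Constants may now depend on $U$ and $\mu$. For each flow $m$, the coefficients of \eqref{closed} are locally Lipschitz in $x$ and satisfy \eqref{growth}. Hence \eqref{closed} has a unique solution $X^m$ with $X^m_t=\xi$. We claim that $\Phi(m):=(\Prob_{X_s^m})_s$ has a fixed point.

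By \eqref{moments}, if $c_1$ and then $c_2$ are chosen large enough, $\Phi$ preserves the set
\[
\mathcal K:=\big\{m:\ \|m_s\|_4^4\le c_1e^{c_1(s-t)}\ \text{ and }\ \Was_2(m_s,m_{s'})^2\le c_2|s'-s|\ \text{ for all }s,s'\big\}.
\]
This set is nonempty and convex, and it is compact in $C([t,T];\Ptwo)$ by the Arzel\`a--Ascoli theorem. By compactness, the weaker norm $\|\cdot\|_*$ induces the same topology on it.

To check that $\Phi$ is continuous, let $m^n\to m$ in $\mathcal K$. The functions $U$ and $\partial_xU$ at $(s,x,m_s^n)$ converge to their values at $(s,x,m_s)$, uniformly in $s$ and $|x|\le\kappa$, for every $\kappa$. Stop when $X^{m^n}$ or $X^m$ leaves the ball of radius $\kappa$. By \eqref{F} and Gronwall's lemma, the supremum of the stopped difference tends to zero in $L^2$. By the fourth moment bound, the event that the ball is left contributes at most $C\kappa^{-2}$ to $\E\sup_s|X_s^{m^n}-X_s^m|^2$. Thus $\Phi$ is continuous, and Schauder's theorem provides a fixed point $m$.

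Put $X:=X^m$ and apply Lemma \ref{ito} with $F=U$ and $\dot F=-\Aop^UU-f^U$. It shows that $X$, together with
\begin{gather*}
Y_s:=U(s,X_s,m_s),\qquad Z_s:=(\partial_xU\sigma^U)(s,X_{s-},m_s),\\
H_s(\theta):=U\big(s,X_{s-}+h^U(s,X_{s-},m_s,\theta),m_s\big)-U(s,X_{s-},m_s),
\end{gather*}
satisfies the MV-FBSDE. These processes are square integrable by \eqref{class} and \eqref{growth}, because $\sup_s|X_s|$ has moments of all orders. Proposition \ref{wellposed} and \eqref{subst} give $U(t,\xi,\mu)=Y_t=V(t,\xi,\mu)$ almost surely. So $U(t,x,\mu)=V(t,x,\mu)$ whenever $\mu$ is finitely supported and $x$ is one of its atoms. Such pairs are dense in $\R^d\times\Ptwo$, and therefore $U=V$. Since classical solutions satisfy \eqref{integrated}, this also proves the uniqueness in (2).
\end{proof}

\begin{remark}\label{provisos}
Neither time continuity nor a growth restriction can simply be dropped from part (2), even under the hypotheses of \cite{LZ}. If $f=\mathbf 1_{\{t\ge T/2\}}$ and all other coefficients vanish, then $V=\min(T-t,T/2)$, which is not differentiable in $t$. If $d=1$, $\sigma=1$ and all other coefficients vanish, then \eqref{master} reduces, for functions independent of $\mu$, to the backward heat equation with zero terminal value. That equation has nonzero smooth solutions of rapid growth \cite{Tyc}.
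\end{remark}

\end{document}
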